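# Windows, Clocks and Bell's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many Bell experiments, two detections count as a pair if they fall within a fixed time window of one another. A local hidden variable model can exploit this by choosing its detection times. Gill (2014) explains that a CHSH experiment on the singlet state then needs an efficiency above $3-3/\sqrt2\approx87.87\%$, which is more than a clocked experiment needs. This paper asks how far that analysis can be improved by using more settings.

For the singlet measured in a plane, it cannot be improved at all. I construct a local model which reproduces the whole cosine curve exactly, with the same coincidence probability $3-3/\sqrt2$ at every pair of angles. This settles a problem left open by Larsson and Gill (2004). The exact threshold is also found at every visibility. The model matches the outcome counts for the given window, but makes no attempt to match the distribution of the time differences.

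For general two-party experiments with $q$ settings, the window threshold exceeds the clocked threshold by at most a factor of order $\log q$, and some quantum experiments attain this order. In particular, there are quantum predictions, with many settings and outcomes, which can be faked with windows at 99% efficiency but cannot be faked with a clock even at 1%.

## 1. Introduction

A Bell experiment with a continuously running source produces two lists of detection times. The experimenter pairs up detections which are close in time and discards the rest. If a particle's detection time depends on the setting it meets, the particles have a say in which pairs are kept. This is the *coincidence loophole*. In a *clocked* experiment the time slots are fixed beforehand, and a particle can only escape by going undetected. This is the *detection loophole*.

Gill (2014, Section 6) compares the two in terms of the efficiency $\gamma$, the chance that a detection in one wing has a partner in the other. The local realist bound on the CHSH combination is $2+4(\gamma^{-1}-1)$ with a clock (Larsson, 1998) and $2+6(\gamma^{-1}-1)$ with a window (Larsson and Gill, 2004). These reach $2\sqrt2$ at efficiencies of 82.84% and 87.87% respectively. Elsewhere Gill points out that experiments recover the entire cosine curve, and that CHSH is only the first of many generalised Bell inequalities. Two questions follow. Does the rest of the curve lower the 87.87%? And is the modest gap between windows and clocks a general fact, or a peculiarity of CHSH?

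The first question goes back to Larsson and Gill (2004). Their model attains the bound at the four CHSH settings, but its correlation curve is not sinusoidal, and they leave this for further research. Jogenfors and Larsson (2017) found the sharp thresholds for the chained inequalities with more settings, all of which are higher. This leaves open whether some other inequality does better.

Local models of the whole curve have a long history. Those of Pearle (1970), Gisin and Gisin (1999) and Larsson (1999) use nondetection. The last treats coplanar settings and reaches 77.80%, the best figure I know of for the whole curve. Time delays were considered by Pascazio (1986). The delay model of De Raedt et al. (2006) gives the cosine in a limit in which almost all pairs are discarded (Seevinck and Larsson, 2007), and Gill (2015) builds a delay model out of Pearle's. Theorem 1 below reaches the upper limit of 87.87%.

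I know of no earlier general answer to the second question. Theorem 2 shows that the largest ratio between the two thresholds has exact order $\log q$, where $q$ is the number of settings. The two longer proofs are in the appendices.

## 2. Windows and Clocks

Alice and Bob choose settings $x$ and $y$ from finite sets and obtain outcomes in finite sets. A *behaviour* is a list of probability tables $p(a,b\mid x,y)$. Pairs are treated one at a time, and the unit of time is the largest time difference accepted as a coincidence.

A *window model* is a family of random variables on one probability space. For each $x$ there is an event $D_x$ that Alice's particle is detected, an outcome $A_x$ and a time $S_x$. For each $y$ there are likewise $D'_y$, $B_y$ and $T_y$. The event of a coincidence is
$$C_{xy}=D_x\cap D'_y\cap\{|S_x-T_y|\le1\}.$$
The model *reproduces* $p$ if, for all $x$ and $y$, the event $C_{xy}$ has positive probability and the law of $(A_x,B_y)$ given $C_{xy}$ is $p(\cdot,\cdot\mid x,y)$. Its *efficiency* is
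$$\gamma=\min_{x,y}\frac{\Pr(C_{xy})}{\max\{\Pr(D_x),\Pr(D'_y)\}}.$$
A *clocked model* is a window model in which all times are zero. For such a model, $\gamma$ is the efficiency defined by Gill (2014). When every particle is detected, $\gamma$ is the coincidence probability of Larsson and Gill (2004).

Write $\gamma_{\rm win}(p)$ and $\gamma_{\rm clk}(p)$ for the suprema of the efficiencies of the window models and the clocked models which reproduce $p$. Above these thresholds, the corresponding explanation of $p$ is ruled out. Clearly $\gamma_{\rm clk}\le\gamma_{\rm win}$.

I start with the Larsson–Gill bound, in a form which also allows nondetection. Take two settings per party and outcomes $\pm1$. A pair of outcomes *wins* if its product is $+1$, except at one designated setting pair, where the product must be $-1$.

**Fact 1.** *If $p$ wins with probability $w$ at each of the four setting pairs, then $\gamma_{\rm win}(p)\le3/(4w)$.*

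*Proof.* Let $M$ be the number of the four detection events which occur. If $M=4$, at most three setting pairs win, since the four products multiply to $+1$. For $M=3$ there are at most two coincident pairs, for $M=2$ at most one, and for $M\le1$ none. So the number of coincident winning pairs is at most $3M/4$. Taking expectations gives $w\sum\Pr(C_{xy})\le\frac34\mathrm EM$. On the other hand,
$$\sum_{x,y}\Pr(C_{xy})\ge\gamma\sum_{x,y}\tfrac12\{\Pr(D_x)+\Pr(D'_y)\}=\gamma\,\mathrm EM.\qquad\square$$

This argument never uses the fact that times lie on a line. The next one does. A *rectangle* is the product of a set of Alice's settings with a set of Bob's. A setting *takes part* in the rectangle if it belongs to the relevant factor.

**Fact 2.** *Suppose Bob has at most $q$ settings, and put $\ell=\lceil\log_2(q+1)\rceil$. At each point of the probability space, the coincident setting pairs can be partitioned into rectangles so that each detected setting takes part in at most $2\ell+1$ of them, and each undetected setting in none.*

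*Proof.* Sort the detected settings into bins according to the integer parts of their times. All pairs within one bin are coincident, and they form a rectangle. Pairs whose bin numbers differ by two or more are not coincident.

Now fix a bin for Alice and an adjacent bin for Bob. Number Bob's settings in his bin $j(y)=0,1,\dots$, starting with the time nearest to Alice's bin. Those coincident with $x$ are exactly those with $j(y)<i(x)$, for some integer $0\le i(x)\le q$. Write these integers with $\ell$ binary digits. Then $j(y)<i(x)$ if and only if there is a string $z$ such that $j(y)$ begins with $z0$ and $i(x)$ begins with $z1$, and this $z$ is unique. Each $z$ defines a rectangle, and each setting takes part in at most $\ell$ of these. Since every bin has two neighbours, the total is at most $2\ell+1$. $\square$

## 3. The Whole Cosine Curve

Consider the singlet state, mixed with white noise so as to have visibility $V$. For spin measurements at angles $x$ and $y$ in one plane, quantum mechanics predicts
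$$p_V(a,b\mid x,y)=\tfrac14\{1-abV\cos(x-y)\},\qquad a,b=\pm1.$$
For photons, this covers all linear polariser settings, with $x$ and $y$ twice the polariser angles. At the CHSH angles $x\in\{0,\pi/2\}$, $y\in\{3\pi/4,5\pi/4\}$, the winning probability is $\frac12(1+V/\sqrt2)$. By Fact 1, the efficiency of a window model reproducing these four tables is at most
$$\gamma_V=\frac3{2+\sqrt2\,V}.$$
In particular $\gamma_1=3-3/\sqrt2$. A model which must reproduce the tables at all other angles as well faces infinitely many more constraints. It turns out that they cost it nothing.

**Theorem 1.** *Let $1/\sqrt2\le V\le1$. There is a window model, defined for all real $x$ and $y$, in which every particle is detected, every outcome is uniform on $\{-1,+1\}$, and*
$$\Pr(A_x=a,\ B_y=b,\ C_{xy})=\gamma_V\,p_V(a,b\mid x,y).\tag{1}$$
*Hence $\gamma_{\rm win}(p_V)\ge\gamma_V$ for any finite sets of coplanar settings, with equality whenever they include the CHSH angles.*

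So neither the shape of the curve, nor the constancy of the coincidence rate, nor the outcomes of the unpaired detections can expose the model. Any smaller rate can be obtained by delaying one particle in a fixed fraction of the pairs. At $V=1/\sqrt2$ no delays are needed; this endpoint is due to Krivine (1979).

Here is the idea for $V=1$. Reverse Bob's outcomes, so that the target correlation is $+\cos\theta$ at angle difference $\theta\in[0,\pi]$. Start from the familiar model in which the outcome is $+1$ on a random half circle. Its outcomes agree with probability $1-\theta/\pi$, and we want to retain agreeing pairs with probability $\gamma\cos^2(\theta/2)$. This requires
$$\gamma\le\inf_{0\le\theta<\pi}\frac{1-\theta/\pi}{\cos^2(\theta/2)}=0.87856\ldots$$
The infimum is the constant of Goemans and Williamson (1995). It just misses $\gamma_1=0.87867\ldots$.

To close the gap, I first aim at a cosine with a small seventh harmonic added, chosen so that the target touches the line $1-\theta/\pi$ at $\theta=\pi/4$. The harmonic is cancelled afterwards by occasionally multiplying both settings by a power of seven. The device of mixing dilated copies of one model comes from Krivine's work.

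It remains to discard exactly the right pairs using only local times. For $\theta>\pi/4$, this is done by a delay proportional to the position within the half circle. For $\theta<\pi/4$, it is done by making Alice early and Bob late on short arcs. One assignment of times has to serve both purposes, and Appendix A shows that there is enough room for this.

The construction uses the circle in an essential way. I do not know the threshold for the singlet when all directions in space are allowed.

## 4. Generalised Bell Experiments

With more settings and outcomes, windows and clocks can be much further apart than they are for CHSH. Call a behaviour *quantum* if it comes from local measurements on a finite-dimensional bipartite state.

**Theorem 2.** (a) *If Bob has at most $q$ settings, then every behaviour $p$ satisfies*
$$\gamma_{\rm clk}(p)\le\gamma_{\rm win}(p)\le\bigl(2\lceil\log_2(q+1)\rceil+1\bigr)\,\gamma_{\rm clk}(p).$$

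(b) *There are absolute constants $K$ and $q_0$ with the following property. For every $q\ge q_0$ and $\frac12\le\gamma<1$ there is a quantum behaviour $p$, with at most $q$ settings per party, such that*
$$\gamma_{\rm clk}(p)\le\frac K{(1-\gamma)\log q},$$
*while $p$ is reproduced by a window model in which every particle is detected and $\Pr(C_{xy})=\gamma$ for all $x$ and $y$.*

Taking $\gamma=\frac12$ shows that the order $\log q$ in (a) is optimal. Taking $\gamma=0.99$ and $q$ large gives the example in the abstract.

*Proof of* (a). Start from a window model for $p$, and let $M$ be the number of setting pairs. Fact 2 supplies at most $M$ nonempty rectangles. Pad the list to length $M$ with copies of $\emptyset\times\emptyset$, and choose one entry uniformly at random. In the new model, a particle is detected at time zero, with its old outcome, exactly when its setting takes part in the chosen rectangle.

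Because the rectangles form a partition, each probability $\Pr(A_x=a,B_y=b,C_{xy})$ is divided by exactly $M$. So the new model reproduces $p$. Each detection probability is multiplied by at most $(2\ell+1)/M$, so the efficiency drops by at most a factor $2\ell+1$. $\square$

Part (b) is proved in Appendix B. A window can compare two numbers, one held by each party, while keeping half of all pairs. A clocked model pays a logarithmic price for the same comparison. This reflects the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970), and the proof uses the same Hilbert matrix.

A comparison alone is not enough, because entangled particles also pay the logarithmic price. I therefore combine it with the hidden matching problem of Bar-Yossef, Jayram and Kerenidis (2008), in the nonlocal form studied by Buhrman et al. (2012). There entanglement has a large advantage, which windows do little to offset. The quantum experiment uses that advantage to pay for the comparison, the window model gets the comparison almost free, and the clocked model has to pay for both. The resulting experiment is artificial: it has very many settings and weak correlations.

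Part (a) also has a positive consequence. Massar (2002) showed that detection thresholds can be arbitrarily small in high dimension. The same is true with windows.

**Corollary 1.** *For every even $k\ge2$ there is a quantum behaviour, obtained from a maximally entangled state of local dimension $2^{k+1}$, with $\gamma_{\rm win}\le4k(2k+3)\,2^{-k/2}$.*

The proof is at the end of Appendix B.

All these thresholds concern the outcome counts and efficiencies found with one fixed window. An experimenter who keeps the time tags has more information, and the tests of Larsson et al. (2014) and Knill et al. (2015) use it to close the loophole. Theorem 1 shows that for the planar singlet, at efficiencies up to 87.87%, no choice of settings is a substitute for such additional information.

## Appendix A: Proof of Theorem 1

Bob's outcomes are reversed throughout, so the target correlation is $+V\cos(x-y)$. Steps 1–3 treat $V=1$.

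**Step 1: Two probability densities.** Define $\kappa$ by $1+8\kappa=2\sqrt2/(\pi\gamma_1)=1.0246\ldots$, so that $0<\kappa<1/300$. Put
$$R(\theta)=(1+\kappa)\cos\theta-\kappa\cos7\theta,\qquad W(\theta)=\tfrac12\gamma_1\{1+R(\theta)\},$$
$$m(\theta)=-\pi W''(\theta)=\tfrac12\pi\gamma_1\{(1+\kappa)\cos\theta-49\kappa\cos7\theta\}.$$
We have $R(\pi/4)=1/\sqrt2$ and $R'(\pi/4)=-(1+8\kappa)/\sqrt2$. Therefore
$$W(\pi/4)=\tfrac34,\qquad W'(\pi/4)=-1/\pi,\qquad W'(0)=W(\pi)=W'(\pi)=0.\tag{2}$$
Also $W(\theta)+W(\pi-\theta)=\gamma_1$ and $m(\pi-\theta)=-m(\theta)$.

**Fact 3.** *The function $m$ is a probability density on $[0,\pi/4]$. The function*
$$g(\sigma)=\sigma^{-2}\int_0^\sigma t\,m(t)\,dt$$
*is a probability density on $(0,3\pi/4]$, with distribution function $G(\sigma)=\pi W(\pi-\sigma)/\sigma$. Moreover, $g\le m$ on $(0,\pi/4]$, and $G(\pi/4)>\frac12$.*

*Proof.* On $[0,5\pi/14]$ we have $\cos\theta\ge\sin(\pi/7)>0.43>49\kappa$. On $[5\pi/14,\pi/2]$ we have $\cos7\theta\le0$. So $m\ge0$ on $[0,\pi/2]$, and by antisymmetry $m\le0$ on $[\pi/2,\pi]$. By (2), the integral of $m$ over $[0,\pi/4]$ is 1.

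Put $w(\sigma)=\pi W(\pi-\sigma)$. Then $w(0)=w'(0)=0$ and $w''=m$, so
$$\int_0^\sigma t\,m(t)\,dt=\sigma w'(\sigma)-w(\sigma).$$
This shows that $G'=g$. The left side starts at zero, increases up to $\pi/2$ and then decreases. By (2), the right side vanishes at $3\pi/4$. Hence $g\ge0$ on $(0,3\pi/4]$. Also $G(0+)=0$ and $G(3\pi/4)=1$.

For $0<\sigma\le\pi/4$ we have $\cos7\sigma\le\cos\sigma$, and so
$$m(\sigma)\ge\tfrac12\pi\gamma_1\,\frac{1-48\kappa}{\sqrt2},\qquad g(\sigma)\le\tfrac12\max|m|\le\tfrac12\pi\gamma_1\,\frac{1+50\kappa}2.$$
The first fraction exceeds $0.59$ and the second is below $0.59$. Finally, $G(\pi/4)=4\gamma_1-3=0.5147\ldots$. $\square$

**Step 2: A model with correlation $R$.** The source draws $\phi$ uniformly from $[0,2\pi)$ and, independently, $\sigma$ with density $g$.

If $\sigma\le\pi/4$, it also draws an independent $\tau\in[0,\pi/4]$. The law of $\tau$ has density $(m-g)/G(\pi/4)$, with the remaining mass placed at zero. This is possible because, by Fact 3, $m-g$ is nonnegative with integral $1-G(\pi/4)<G(\pi/4)$.

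Alice's particle reduces $x-\phi$ modulo $2\pi$ to a number in $[0,2\pi)$. Its outcome is $+1$ if this number is below $\pi$, and $-1$ otherwise. Let $u\in[0,\pi)$ be $x-\phi$ modulo $\pi$. Bob's particle obtains its outcome, and a number $v\in[0,\pi)$, from $y-\phi$ in the same way. The times are as follows.

* If $\sigma>\pi/4$, put $S_x=u/(\pi-\sigma)$ and $T_y=v/(\pi-\sigma)$. The pair is lost exactly when $|u-v|>\pi-\sigma$.
* If $\sigma\le\pi/4$, let $I$ be the interval of length $\tau$ centred at $\pi/2$. Put $d(u)=\min(u,\pi-u)$ and
$$f(u)=\{1-d(u)/\sigma\}_+-\mathbf 1_I(u),\qquad S_x=f(u),\qquad T_y=-f(v).$$
The two terms of $f$ have disjoint supports. So the pair is lost exactly when $d(u)+d(v)<\sigma$, or when $u$ and $v$ both lie in $I$.

In both cases the rule is symmetric in $u$ and $v$.

Fix $\theta\in[0,\pi]$. I claim that the set of $u\in[0,\pi-\theta)$ for which the pair $(u,u+\theta)$ is lost has length
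$$(\pi-\theta)\,\mathbf 1\{\sigma>\pi-\theta\}+\mathbf 1\{\sigma\le\pi/4\}\,\{(\sigma-\theta)_++(\tau-\theta)_+\}.\tag{3}$$
For $\sigma>\pi/4$ this is immediate. For $\sigma\le\pi/4$ there are four disjoint ways to lose the pair:

* Both points are near $0$ and $2u+\theta<\sigma$. This contributes $\frac12(\sigma-\theta)_+$.
* Both points are near $\pi$. By symmetry this contributes the same amount.
* The points are near opposite ends. Then the condition reads $\pi-\theta<\sigma$, and when it holds, every $u\in[0,\pi-\theta)$ is lost.
* Both points lie in $I$. This contributes $(\tau-\theta)_+$.

This proves (3). By the choice of the law of $\tau$, the expectation of (3) is
$$(\pi-\theta)\Pr(\sigma>\pi-\theta)+\int_0^{\pi/4}(t-\theta)_+\,m(t)\,dt.$$
If $\theta\ge\pi/4$, the integral vanishes, and the first term is $\pi-\theta-\pi W(\theta)$ by the formula for $G$. If $\theta\le\pi/4$, the first term vanishes. The integral is then again $\pi-\theta-\pi W(\theta)$, since this function has second derivative $m$ and, by (2), vanishes together with its first derivative at $\pi/4$. In both cases, the expected length of the retained set is $\pi W(\theta)$.

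Consequently, if $y-x\equiv\pm\theta$ modulo $2\pi$, then
$$\Pr(A_x=B_y=+1,\ C_{xy})=\tfrac12W(\theta).$$
Adding $\pi$ to a setting reverses its outcome and leaves its time unchanged. Since $R(\theta+\pi)=-R(\theta)$, we obtain
$$\Pr(A_x=a,\ B_y=b,\ C_{xy})=\tfrac14\gamma_1\{1+ab\,R(x-y)\}\tag{4}$$
for all $x$, $y$, $a$ and $b$.

**Step 3: Removing the harmonic.** Put $\varepsilon=\kappa/(1+\kappa)$, so that $(1-\varepsilon)R(\theta)=\cos\theta-\varepsilon\cos7\theta$. The source draws an independent integer $J\ge0$ with $\Pr(J=j)=(1-\varepsilon)\varepsilon^j$. The particles run the model of Step 2 with settings $7^Jx$ and $7^Jy$. Then (4) holds with $R(\theta)$ replaced by
$$\sum_{j\ge0}\varepsilon^j\{\cos(7^j\theta)-\varepsilon\cos(7^{j+1}\theta)\}=\cos\theta.$$
This proves (1) for $V=1$. The outcomes are uniform because $\phi$ is.

**Step 4: Lower visibility.** I use Krivine's (1979) theorem that the real Grothendieck constant of order two is $\sqrt2$, in the following equivalent form (see Acín, Gisin and Toner, 2006).

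**Fact 4.** *For any finite sets of angles there are $\pm1$-valued random variables $A_x$ and $B_y$ with $\mathrm E(A_xB_y)=\cos(x-y)/\sqrt2$.*

By compactness, such variables exist for all angles at once. Multiply them by a common fair sign and set all times to zero. This gives (1) for $V=1/\sqrt2$, where $\gamma_V=1$.

Now mix this model with that of Step 3. Each mixture has a constant coincidence rate $\gamma$, unbiased outcomes both before and after selection, and a correlation $V\cos(x-y)$ given coincidence. The pair $(\gamma,\gamma V)$ is affine in the mixing weight, and $2\gamma+\sqrt2\,\gamma V=3$ at both ends. So $\gamma=\gamma_V$ throughout. By continuity, every $V\in[1/\sqrt2,1]$ occurs. The statement about equality follows from Fact 1. $\square$

## Appendix B: Proof of Theorem 2(b)

The proof uses three standard results.

**Fact 5** (Tsirelson, 1987). *Given finitely many real unit vectors $\xi_r$ and $\eta_s$, there are $\pm1$-valued measurements on the two halves of a finite-dimensional state, with uniform marginals and correlations $\langle\xi_r,\eta_s\rangle$.*

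**Fact 6** (Bonami, 1970). *If $P$ is a multilinear polynomial of degree two in independent fair signs and $k\ge2$, then $(\mathrm E|P|^k)^{1/k}\le(k-1)(\mathrm EP^2)^{1/2}$.*

**Fact 7** (Hilbert's inequality). *Every finite section of the matrix $H_{rs}=1/(r-s+\frac12)$ has operator norm at most $\pi$.*

Indeed, $H$ is the Toeplitz matrix of the function $i\pi e^{-i\theta/2}$ on $(0,2\pi)$, which has modulus $\pi$.

**The experiment.** Let $k\ge2$ be even and let $h\ge0$ be an integer. Put
$$N=2^k,\qquad L=\sqrt N,\qquad n=2^h,\qquad\Gamma=\mathbb F_2^k,\qquad\chi_a(t)=(-1)^{a\cdot t}.$$
Let $\mathcal Z$ be a list of $N^k$ functions $\Gamma\to\{\pm1\}$ such that the values of a uniformly chosen member are $k$-wise independent fair signs. For instance, identify $\Gamma$ with the field of order $N$, and use the first bit of the value of each polynomial of degree less than $k$.

Alice's setting is $x=(z,z',r)$, with $z,z'\in\mathcal Z$ and $0\le r<n$. Bob's setting is $y=(t,s)$, with $t\in\Gamma$ and $0\le s<n$. Their outcomes are $(a,\alpha)$ and $(i,\beta)$, both in $\Gamma\times\{\pm1\}$. Define
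$$F=z(i)\,z'(i+t)\,\chi_a(t),\qquad e(r,s)=\operatorname{sign}(r-s+\tfrac12),$$
and, for $0<v\le1$,
$$p^{(v)}(a,\alpha,i,\beta\mid x,y)=\frac{1+v\,e(r,s)\,\alpha\beta F}{4N^2}.\tag{5}$$
Each party has at most $2^{2k^2+h}$ settings.

**Step 1: The behaviour is quantum if $v\le1/(h+1)$.** Take the maximally entangled state with local basis $|j,0\rangle,|j,1\rangle$, $j\in\Gamma$. Alice and Bob measure in the orthonormal bases
$$\frac1{\sqrt{2N}}\sum_j\chi_a(j)\bigl\{z(j)|j,0\rangle+\alpha z'(j)|j,1\rangle\bigr\}\qquad\text{and}\qquad\frac{|i,0\rangle+\beta|i+t,1\rangle}{\sqrt2}.$$
The probability of a pair of outcomes is the squared inner product divided by $2N$, which is $(1+\alpha\beta F)/(4N^2)$. This is the hidden matching strategy.

Next, write $r$ and $s$ in binary, most significant digit first. With orthonormal vectors indexed by binary strings, define unit vectors
$$\xi_r=\frac1{\sqrt{h+1}}\Bigl(|r\rangle\oplus\sum_{l=1}^h(2r_l-1)\,|r_1\cdots r_l\rangle\Bigr),$$
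$$\eta_s=\frac1{\sqrt{h+1}}\Bigl(|s\rangle\oplus\sum_{l=1}^h|s_1\cdots s_{l-1}(1-s_l)\rangle\Bigr).$$
If $r=s$, only the first terms contribute to the inner product. Otherwise only the first digit at which they differ contributes. Hence $\langle\xi_r,\eta_s\rangle=e(r,s)/(h+1)$.

By Fact 5, and by adding local noise, a second entangled state supplies signs with correlation $v\,e(r,s)$. Multiplying $\alpha$ and $\beta$ by these signs gives (5).

**Step 2: A local model for weak hidden matching.** For a function $f$ on $\mathbb F_2^{k/2}$, write $\hat f(b)=L^{-1}\sum_wf(w)\chi_b(w)$. Let $\mu=\mathrm E\max_b|\hat f(b)|$, where $f$ is a uniformly random $\pm1$-valued function. I claim that an ordinary local model, with no losses, produces the tables
$$\frac{1+\mu^2\alpha\beta F}{4N^2}.\tag{6}$$
The construction adapts ideas from Theorems 3 and 6 of Buhrman et al. (2012).

Split the coordinates in half, so that $\Gamma=\Gamma_1\oplus\Gamma_2$ and $t=t_1+t_2$. The source draws, independently and uniformly, a point $c\in\Gamma$, a sign $\omega$, and functions $\zeta_1:\Gamma_1\to\{\pm1\}$ and $\zeta_2:\Gamma_2\to\{\pm1\}$. Bob outputs
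$$i=c+t_1,\qquad\beta=\omega\,\zeta_1(t_1)\,\zeta_2(t_2).$$
Alice chooses $(a_1,\alpha_1)\in\Gamma_1\times\{\pm1\}$ to maximise the average over $w\in\Gamma_1$ of
$$f_1(w)=\alpha_1\,\chi_{a_1}(w)\,\zeta_1(w)\,z(c+w),$$
breaking ties uniformly at random. She obtains $(a_2,\alpha_2)$ and $f_2$ in the same way from $\zeta_2$ and $z'$. She outputs $a=a_1+a_2$ and $\alpha=\omega\alpha_1\alpha_2$. Since $i+t=c+t_2$, we have
$$\alpha\beta F=f_1(t_1)\,f_2(t_2).$$

Given $c$, the function $w\mapsto\zeta_1(w)z(c+w)$ is uniformly random. Consider the probability that Alice chooses a particular $(a_1,\alpha_1)$ and that $f_1$ equals a particular $f$. It is zero unless $\hat f(0)=\max_b|\hat f(b)|$. In that case it is $2^{-L}$ divided by the number of maximising $b$.

This probability does not depend on $c$, $a_1$ or $\alpha_1$, and it is unchanged when $f$ is translated. So $a_1$ is uniform, the variables $c$, $a_1$, $f_1$ are independent, and $\mathrm Ef_1(w)=\mathrm E\hat f_1(0)=\mu$ for every $w$. The same holds for the second half, and the two halves are independent given $c$. Thus $(a,i)$ is uniform and $\mathrm E(\alpha\beta F\mid a,i)=\mu^2$. The sign $\omega$ makes $\alpha$ and $\beta$ unbiased given $(a,i)$. This proves (6).

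We also need that, for an absolute constant $c_0>0$ and all large $k$,
$$c_0\,k/L\le\mu^2\le k/L.\tag{7}$$
The upper bound follows from the sub-Gaussian maximal inequality $\mu^2\le2\ln(2L)/L$.

For the lower bound, put $\lambda^2=(\ln L)/L$ and $Y=\sum_b\exp\{\lambda L\hat f(b)\}$. Distinct characters agree at exactly half the points, so
$$\mathrm EY=L\cosh^L\lambda,\qquad\mathrm EY^2=L\cosh^L(2\lambda)+L(L-1)\cosh^{L/2}(2\lambda).$$
Using $\cosh2\lambda\le\cosh^4\lambda$ and $\cosh^{2L}\lambda\le e^{L\lambda^2}=L$, we get $\mathrm EY^2\le2(\mathrm EY)^2$. By the Paley–Zygmund inequality, $Y\ge\frac12\mathrm EY$ with probability at least $\frac18$. On that event,
$$\lambda L\max_b\hat f(b)\ge L\ln\cosh\lambda-\ln2=\{\tfrac12-o(1)\}\ln L.$$
Hence $\mu\ge\{\frac1{16}-o(1)\}\sqrt{(\ln L)/L}$, which proves (7).

**Step 3: The window model.** With probability $2\gamma-1$, the particles give independent uniform outcomes at time zero. With probability $2(1-\gamma)$, the source draws a fair sign $e_0$, and the particles run the model of Step 2 with $\alpha$ multiplied by $e_0$. In this second case their times are
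$$(S_x,T_y)=\begin{cases}\bigl(r/n,\ 1+s/n\bigr)&\text{if }e_0=+1,\\[2pt]\bigl(1+(r+1)/n,\ s/n\bigr)&\text{if }e_0=-1.\end{cases}$$
These times give a coincidence exactly when $e_0=e(r,s)$.

Every particle is detected, and the total coincidence probability is $(2\gamma-1)+(1-\gamma)=\gamma$. Given a coincidence, the outcomes have the law (5) with
$$v=(1-\gamma)\mu^2/\gamma.\tag{8}$$

**Step 4: A bound for clocked models.** Suppose that a clocked model of efficiency $\gamma'$ reproduces $p^{(v)}$. Take a sequence of independent copies of it, and attach an independent shared fair sign to each copy. Each party uses the first copy in which its own particle is detected, and multiplies its sign outcome by the sign of that copy. This is an ordinary local model with no losses.

The two parties use the same copy with probability
$$\frac{\Pr(D_x\cap D'_y)}{\Pr(D_x\cup D'_y)}\ge\frac{\gamma'}2.$$
When they do, $\alpha\beta F$ has mean $v\,e(r,s)$. When they do not, it has mean zero. So in the new model, at every pair of settings,
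$$e(r,s)\,\mathrm E(\alpha\beta F)\ge\gamma'v/2.\tag{9}$$

Now consider any deterministic local model, and let $b(r,s)$ be the average of $\alpha\beta F$ over $z$, $z'$ and $t$. Then $b(r,s)=\langle U_r,U'_s\rangle$ in $\mathbb R^{\Gamma\times\Gamma}$, where
$$U_r(j,j')=\operatorname*{avg}_{z,z'}\ \alpha\,z(j)\,z'(j')\,\chi_a(j+j'),\qquad U'_s(j,j')=N^{-1}\beta\,\mathbf 1\{i=j\}.$$
Here $(a,\alpha)$ is Alice's outcome at $(z,z',r)$, and $(i,\beta)$ is Bob's outcome at $(j+j',s)$. The vector $U'_s$ has $N$ nonzero entries, each $\pm1/N$, so $\|U'_s\|=1/L$.

To bound $U_r$, take a unit vector $\Omega$, and for each $a\in\Gamma$ put
$$P_a=\sum_{j,j'}\Omega(j,j')\,\chi_a(j+j')\,z(j)\,z'(j').$$
By $k$-wise independence, the average of $P_a^k$ is the same as it would be for fully independent signs. For such signs $\mathrm EP_a^2=1$. Since $k$ is even, Fact 6 gives
$$\langle U_r,\Omega\rangle\le\operatorname{avg}\max_a|P_a|\le\Bigl(\sum_a\operatorname{avg}P_a^k\Bigr)^{1/k}\le N^{1/k}(k-1)\le2k.$$
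Thus $\|U_r\|\le2k$. Applying Fact 7 to each coordinate, and then the Cauchy–Schwarz inequality, yields the Bell inequality
$$\sum_{r,s}H_{rs}\,b(r,s)\le2\pi kn/L.\tag{10}$$
By averaging, it holds for all local models.

For $h\ge1$, each row of $H$ has at least $n/2$ entries of the same sign. Their absolute values therefore sum to at least $\sum_{j=1}^{n/2}(j-\frac12)^{-1}\ge\ln n$. The sign of $H_{rs}$ is $e(r,s)$. So by (9), the left side of (10) is at least $\frac12\gamma'v\,n\ln n$. It follows that
$$\gamma_{\rm clk}(p^{(v)})\le\frac{4\pi k}{vL\ln n}.\tag{11}$$

**Step 5: Choosing the parameters.** Given a large $q$, put $h=\lfloor\frac12\log_2q\rfloor$. Let $k$ be the least positive even integer with $k2^{-k/2}\le1/(h+1)$. Then $k\to\infty$ and $k=O(\log h)$ as $q\to\infty$. So for large $q$, (7) holds and the number of settings is at most $2^{2k^2+h}\le q$.

Take $v$ as in (8). Since $\gamma\ge\frac12$, we have $v\le\mu^2\le k/L\le1/(h+1)$. Hence $p^{(v)}$ is quantum by Step 1, and Step 3 supplies its window model. Finally $v\ge(1-\gamma)c_0k/L$, so (11) gives
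$$\gamma_{\rm clk}(p^{(v)})\le\frac{4\pi}{c_0(1-\gamma)\,h\ln2}\le\frac K{(1-\gamma)\log q}.\qquad\square$$

*Proof of Corollary 1.* Take $h=0$ and $v=1$. The first part of Step 1 realises (5) in local dimension $2N$. By (9) and the two norm bounds in Step 4,
$$\gamma'/2\le\mathrm E\,b(0,0)\le2k/L,$$
so $\gamma_{\rm clk}\le4k/L$. Bob has $2^k$ settings, so the factor in Theorem 2(a) is $2k+3$. $\square$
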